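# Task-Relevant Exploration in Continuous-Time RL: √N Regret in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for continuous-time reinforcement learning (RL) with nonparametric dynamics charge the agent for learning the unknown ODE everywhere, so their exponent deteriorates with the state dimension $d$. We show that a typical task does not require this. Consider any control-affine system with Lipschitz derivatives, a smooth reward with quadratic control cost, and a goal or initial state drawn once at random. Our algorithm, COSTAR, has expected regret $\tilde{\mathcal O}(\sqrt N)$ over $N$ episodes against the globally optimal control, in every dimension. It takes one noisy derivative measurement per episode and needs no controllability, concavity, parametric model or planning oracle.

For random goals, the minimax regret is $2^{\Theta(d)}\sqrt N$ up to logarithms. With slightly more smoothness, the exponential factor becomes an additive term for most tasks. With slightly less, the dimension returns to the exponent. Unsupervised RL admits no such rate: if the same goal is revealed only after exploration, the error is $\Omega(N^{-2/(d+2)})$.

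## 1 Introduction

An agent that learns an ODE in order to solve one task should not need the whole vector field. Iten et al. (2026) make this distinction when they introduce COMBRL. They contrast the global model needed for unsupervised RL with the task-relevant accuracy needed for reward-driven RL, and they observe a trade-off between the two in experiments.

The existing theory does not reflect this distinction. COMBRL has the same rate $\sqrt{\mathcal I_N^3/N}$ in both settings, where the model complexity $\mathcal I_N$ is controlled by the maximum information gain $\gamma_N$ over the whole domain. For a Matérn-$\nu$ kernel on $D$ inputs, $\gamma_N=\tilde{\mathcal O}(N^{D/(2\nu+D)})$ (Vakili et al., 2021). At $\nu=5/2$, the resulting guarantee is vacuous for $D\ge3$. The sharper bound $\gamma_N\sqrt N$ of Treven et al. (2023) is vacuous for $D\ge5$.

In the worst case the exponent must depend on the dimension, because a task can make a $d$-dimensional family of trajectories equally attractive. We show that a small random change of the goal or the initial state removes this obstacle for *every* smooth system. The dynamics can then be controlled at the parametric rate, although they cannot be learned at that rate.

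**Contributions**

- We propose COSTAR and prove expected regret $2^{\mathcal O(d)}\sqrt N$, up to factors polynomial in the action dimension and $\log N$, for dynamics with Lipschitz derivatives. A lower bound shows that the exponential factor is necessary.
- We show that this smoothness is a threshold. Above it, the coefficient of $\sqrt N$ is polynomial in the dimensions for most tasks. Below it, the regret is at least $N^{1-\mathcal O(1/d)}$.
- We separate reward-driven from unsupervised RL on the same systems and the same goal distribution. We also show that low regret on a primary task limits zero-shot accuracy on downstream tasks.

## 2 Problem setting

The state $x\in\mathbb R^d$ follows the unknown dynamics
$$\dot x=f^*(x,u)=a(x)+B(x)u,\qquad x(0)=x_0,\qquad u\in\mathbb R^m .$$
A control $u:[0,T]\to\mathbb R^m$ produces a trajectory $x_u$ and the return
$$J(u)=\int_0^T\Big(r(x_u(t))-\tfrac12|u(t)|^2\Big)dt+h(x_u(T))+\theta^\top x_u(T).$$
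The functions $r,h$ are known and need not be concave. We call $\theta$ the *goal*, since changing it moves the target of a quadratic terminal cost. The *task* $(x_0,\theta)$ is known and is the same in all episodes. We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|$ for the norm of $L^2[0,T]$, and $\|\cdot\|_\infty$ for the supremum norm.

A general nonlinear system $\dot x=f(x,v)$ takes this form if we append $v$ to the state and set $\dot v=u$. The reward is then any smooth function of $(x,v)$ minus a penalty on the input rate, and the task includes the coordinates $v$.

In episode $n$, the agent picks a bounded control $u_n$ and a single time $t_n$. It observes
$$\dot y_n=f^*\big(x_{u_n}(t_n),u_n(t_n)\big)+\epsilon_n .$$
This is the measurement of Iten et al. (2026) without the accompanying state. Our upper bounds therefore hold whether the state is observed exactly, noisily or not at all.

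### 2.1 Related work

Treven et al. (2023) and Iten et al. (2026) bound continuous-time regret through the information gain. Zhao et al. (2025a,b) use the eluder dimension and random measurement times. In discrete time, Hu and Simchi-Levi (2026) study minimax regret for Sobolev kernels, and Flynn et al. (2026) study Bayesian regret for Gaussian process dynamics. Square-root or faster rates for nonlinear control are known for parametric models or kernels of very small information gain (Kakade et al., 2020; Wagenmaker et al., 2023; Wang et al., 2025; Blanchet et al., 2026).

Two lines of work are closest to ours. Pfrommer et al. (2023) learn linearizations along trajectories and, assuming controllability, find approximate *stationary* points with polynomially many samples; see also Eberhard et al. (2024). Scarlett (2018) and Iwazaki (2025) obtain $\tilde{\mathcal O}(\sqrt N)$ regret in finite-dimensional Bayesian optimization from the curvature of a random objective. We compete with the global optimum over an infinite-dimensional space of controls, and our unknown function is arbitrary. Appendix A credits the techniques we use.

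### 2.2 Performance measure

Let $\Delta(u)=\sup_{u'\in L^2}J(u')-J(u)$. The regret is
$$R_N=\sum_{n=1}^N\Delta(u_n).$$
The system is deterministic, so this benchmark is at least as strong as any feedback policy.

### 2.3 Assumptions

**Assumption 1 (Smoothness $\nu\in(1,3]$).** Let $j=\lceil\nu\rceil-1$. We have $|a|,|B|\le L$. The derivatives of $a,B,r,h$ of orders $1,\dots,j$ are bounded by $L$, and those of order $j$ are $(\nu-j)$-Hölder with constant $L$.

The case $\nu=2$ means bounded Lipschitz first derivatives, and is implied by any $\nu>2$. For a suitable $L$, it covers RKHS balls of the RBF and Matérn-5/2 kernels.

**Assumption 2 (Noise).** The $\epsilon_n$ are i.i.d., independent of the task and the agent's randomization, and have centered $\sigma$-sub-Gaussian coordinates.

**Assumption 3 (Random task).** The task is drawn once, after $a,B,r,h$ are fixed, and $|\theta|\le L$. Either

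- **(G)** $x_0$ is fixed and $\theta$ is uniform on a ball of radius $\varrho>0$, or
- **(S)** $\theta$ is fixed and $x_0$ is uniform on a ball of radius $\varrho>0$.

The agent knows $N\ge3$ and $(L,T,\sigma,\varrho,\nu)$. Constants $C,c>0$ depend only on these last five parameters and may change between occurrences. Likewise, $\Gamma$ denotes a factor $C(dm\log N)^{C_0}$ with an absolute exponent $C_0$.

## 3 COSTAR: Costate Search with Task-Relevant Models

COSTAR keeps a short list of controls, one of which is within distance $\rho$ of an optimal control $u^*$. It learns a model only along these controls, and uses the models to halve $\rho$.

### 3.1 Searching over costates

Let $A_u(t)=\partial_xf^*(x_u(t),u(t))$ and $B_u(t)=B(x_u(t))$. Let $\Phi_u(s,t)$ be the transition matrix of $A_u$, and let $\Psi_u(s,t)=\Phi_u(s,t)B_u(t)$ be the impulse response. For $\eta\in\mathbb R^d$, define
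$$G_\eta(u)(t)=\int_t^T\Psi_u(s,t)^\top\nabla r(x_u(s))\,ds+\Psi_u(T,t)^\top\big(\nabla h(x_u(T))+\theta+\eta\big).\tag{1}$$
Pontryagin's principle says that $u^*=G_0(u^*)$.

The map $G_0$ need not contract. However, if we choose $\eta$ to match the initial costate of $u^*$, then $G_\eta$ moves $u$ much closer to $u^*$ in the weighted norm
$$\|v\|_\omega^2=\int_0^Te^{2\omega(T-t)}|v(t)|^2dt,$$
provided $\omega$ is a large constant. Each refinement therefore requires a search over only $d$ numbers.

### 3.2 Learning a task-relevant model

To evaluate (1) we need $\Psi_u$. Probing a basis of control perturbations would cost an extra power of $1/\rho$ and lose the rate $\sqrt N$.

Our routine LINEARIZE instead sweeps forward in time. It expresses the effect of the current input through the responses to earlier probes, and runs a new probe only when the coefficients grow large. Each new probe increases a determinant by a constant factor, so $\mathcal O(d\log N)$ probes suffice, even for uncontrollable systems.

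In Algorithm 1, distances are measured in $\|\cdot\|_\omega$, and $\operatorname{clip}$ projects each value $u(t)$ onto the ball of radius $U$. Appendix B specifies LINEARIZE, the constants $U,H,\omega,\rho_0$ and the nets $E_\ell\subset\mathbb R^d$.

> **Algorithm 1: COSTAR**
>
> Set $\mathcal A_0=\{0\}$ and $\rho_\ell=2^{-\ell}\rho_0$. For $\ell=0,1,\dots$, until $N$ episodes are used:
>
> 1. For each $u\in\mathcal A_\ell$, call LINEARIZE$(u,\rho_\ell/100)$ to obtain estimates $\hat G_\eta(u)$.
> 2. Form the children $\operatorname{clip}\hat G_\eta(u)$ for $\eta\in E_\ell$. Keep those within $2\rho_\ell$ of their parent $u$.
> 3. Thin all kept children to a maximal $\rho_{\ell+1}/2$-separated set.
> 4. Estimate the return of each remaining child to accuracy $\rho_{\ell+1}^2$.
> 5. Let $\mathcal A_{\ell+1}$ contain those whose estimate is within $(H+2)\rho_{\ell+1}^2$ of the best.

### 3.3 Theoretical results

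**Theorem 1.** *Under Assumptions 1–3 with $\nu=2$, COSTAR satisfies*
$$\mathbb E R_N\le C^d\,\Gamma\sqrt N .$$

The expectation is over the task, the noise and the measurement times. The bound is uniform over systems, and contains no gap or curvature parameter. With a little more smoothness, the exponential factor leaves the leading term.

**Theorem 2.** *Let Assumptions 1–3 hold with $\nu=2+\alpha$, where $\alpha\in(0,1]$, and let $\delta\in(0,1)$. Run COSTAR up to a level determined by $\delta$, and then switch to gradient ascent with LINEARIZE (Appendix B.5). For every system, on a set of tasks of probability at least $1-\delta$,*
$$\mathbb E[R_N\mid x_0,\theta]\le\Gamma\,\delta^{-5}\sqrt N+C^d\,\Gamma\,\delta^{-3-4/\alpha}.$$

The next result shows why the hypotheses of Theorem 1 are needed. In particular, the goal must be known during exploration.

**Theorem 3.** *There are absolute constants $L,c>0$ with the following property. Let $T=1$, $d\ge3$, $m=d-2$ and $x_0=0$. Consider any agent whose one measurement per episode reports both $x$ and $\dot x$ with independent standard Gaussian noise. In each case below, some system and reward satisfying Assumption 1 force the stated bound.*

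*(a) For $\nu=2$ and $\theta$ uniform on the unit ball, $\mathbb ER_N\ge c\min\{N,2^d\sqrt N\}$.*

*(b) For $1<\nu<2$ and $\theta$ uniform on the unit ball, $\mathbb ER_N\ge cN^{1-1/(2+k)}$, where $k=(d-2)(1/\nu-1/2)$.*

*(c) For $\nu=2$ and the fixed goal $\theta=0$, $\mathbb ER_N\ge cN^{1-2/(d+2)}$.*

*(d) Let $\nu=2$, and let $\theta$ be uniform on the unit ball but revealed only after episode $N$. The control $\hat u$ that the agent then proposes has*
$$\mathbb E\Delta(\hat u)\ge cN^{-2/(d+2)}.$$
*Suppose in addition that the agent trains on an independent primary goal, uniform on the unit ball around $6e_1$, with expected regret at most $\bar R$ on every system. Then*
$$\mathbb E\Delta(\hat u)\ge c(1+\bar R)^{-2/(d+2)}.$$

If the goal is known in advance, a uniformly chosen episode of COSTAR has expected error $\tilde{\mathcal O}(N^{-1/2})$. For fixed $d$, reaching error $\varepsilon$ thus takes $\tilde{\mathcal O}(\varepsilon^{-2})$ episodes in the reward-driven setting and $\Omega(\varepsilon^{-(d+2)/2})$ in the unsupervised setting.

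All proofs are in Appendix B.

## 4 Conclusion

For typical tasks on smooth deterministic systems, task-relevant accuracy costs $\sqrt N$ regret in every dimension. The exponent of zero-shot generalization necessarily depends on the dimension.

The results have limits. Our constants can grow faster than exponentially in $T$. We use open-loop controls, a quadratic control cost and an initial state that stays fixed across episodes. The lower bounds assume that state readings, if available, are noisy. Whether an intrinsic reward such as that of COMBRL can attain the rate of Theorem 1 remains open.

## A Additional related work

Randomly perturbing a worst-case instance is the idea of smoothed analysis (Spielman and Teng, 2004). Refining and eliminating near-optimal candidates follows Kleinberg et al. (2008) and Bubeck et al. (2011).

It is classical that value functions in optimal control are semiconvex or semiconcave (Cannarsa and Sinestrari, 2004), and that generic linear perturbations remove degeneracy (e.g., Drusvyatskiy and Lewis, 2011). Lemma 8 is a quantitative argument of this kind, based on the parametrization of Minty (1962).

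Iterating $G_0$ is the method of successive approximations (Krylov and Chernous'ko, 1963), and exponentially weighted norms go back to Bielecki (1956). The determinant argument in Lemma 6 adapts those of Awerbuch and Kleinberg (2004) and Abbasi-Yadkori et al. (2011). The lower bounds adapt the usual hidden-bump construction from continuum-armed bandits.

## B Theory

Appendices B.1–B.5 use Assumptions 1–3 with $\nu\ge2$.

### B.1 Regularity of the control problem

The costate $p_u$ solves
$$-\dot p=A_u^\top p+\nabla r(x_u)\tag{2}$$
with $p_u(T)=\nabla h(x_u(T))+\theta$. By variation of constants,
$$G_\eta(u)(t)=B_u(t)^\top\big(p_u(t)+\Phi_u(T,t)^\top\eta\big).$$
For a fixed $u$, the linearized response to a perturbation $v$ is $\xi_v(s)=\int_0^s\Psi_u(s,t)v(t)\,dt$.

**Lemma 4.** *On any $L^2$ ball about zero of constant radius, the following hold uniformly in $x_0$.*

*(a) In supremum norm, $x_u-x_0$, $\Phi_u$ and $p_u$ are bounded by $C$ and are $C$-Lipschitz in $(x_0,u)$. Moreover, $\|x_u-x_{u'}\|_\infty\le C\int_0^T|u-u'|$.*

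*(b) $\|x_{u+v}-x_u-\xi_v\|_\infty\le C\|v\|^2$.*

*(c) $\nabla_uJ=G_0(u)-u$, $\ \nabla_{x_0}J=p_u(0)$ and $\nabla_\theta J=x_u(T)$.*

*Proof.* We have $|A_u|\le L(1+|u|)$ and $\int_0^T(1+|u|)\le C$. Between $(x,u)$ and $(x',u')$, both $f^*$ and $\partial_xf^*$ change by at most
$$L(1+|u|)|x-x'|+L|u-u'|.\tag{3}$$
Grönwall's inequality, applied in turn to $x_u$, $\Phi_u$ and $p_u$, gives (a).

The first-order Taylor remainder of $f^*$ at an increment $(z,v)$ is at most $L(1+|u|)|z|^2+L|z||v|$. With $z=x_{u+v}-x_u$, its integral is at most $C\|v\|^2$. Grönwall's inequality gives (b).

The same expansion applies to an increment of $x_0$. Substituting both expansions into $J$ gives (c). ∎

Since $|x_u(t)-x_0|\le LT+L\sqrt T\|u\|$, we have
$$J(u)\le J(0)+C(1+\|u\|)-\tfrac12\|u\|^2.$$
A maximizing sequence therefore has a weakly convergent subsequence. By Arzelà–Ascoli and the affine dependence on $u$, its trajectories converge uniformly to the trajectory of the limit. As the norm is weakly lower semicontinuous, a maximizer $u^*$ exists, and $\|u^*\|\le C$. Fix one. By Lemma 4, $u^*=G_0(u^*)$, so $\|u^*\|_\infty\le U$ for a constant $U$.

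Define
$$\mathcal U=\{u:\|u\|_\infty\le U\},\qquad\mathcal V=\{u:\|u\|\le(U+1)\sqrt T+1\}.$$
Let $H\ge1$ bound, on $3\mathcal V$, both $\|\nabla_uJ\|$ and the Lipschitz constants in $(x_0,u)$ of the gradients in Lemma 4(c). For $u,u+v\in\mathcal V$,
$$\Delta(u+v)\le2\Delta(u)+H\|v\|^2,\qquad\|\nabla_uJ(u)\|^2\le2H\Delta(u).\tag{4}$$
The first inequality follows from $\Delta(u+v)+\Delta(u-v)\le2\Delta(u)+H\|v\|^2$ and $\Delta\ge0$. The second follows by taking the step $\nabla_uJ(u)/H$.

For $u\in\mathcal U$, put
$$\eta^*(u)=\Phi_u(0,T)^\top\big(p_{u^*}(0)-p_u(0)\big).$$
By Lemma 4 there is a constant $C_1$ with
$$|\eta^*(u)|\le C_1\|u-u^*\|\le P:=2C_1U\sqrt T.$$
Let the constant $Q$ bound $|p_u(0)+\Phi_u(T,0)^\top\eta|$ for all $u\in\mathcal V$ and $|\eta|\le P$.

Finally, define $\mathcal T(u,q)=\operatorname{clip}(B_u^\top p)$, where $p$ solves (2) along $u$ with the *initial* value $p(0)=q$. Then
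$$\operatorname{clip}G_\eta(u)=\mathcal T\big(u,\;p_u(0)+\Phi_u(T,0)^\top\eta\big),\qquad u^*=\mathcal T(u^*,p_{u^*}(0)).\tag{5}$$

**Lemma 5.** *Let $u,u'\in\mathcal V$ and $|q|,|q'|\le Q$. Let $p,p'$ solve (2) along $u,u'$ from the initial values $q,q'$, and put $e=|x_u-x_{u'}|+|p-p'|$.*

*(a) For suitable constants $\omega,\Lambda$,*
$$\|\mathcal T(u,q)-\mathcal T(u',q')\|_\omega\le\tfrac1{100}\|u-u'\|_\omega+\Lambda|q-q'|.$$

*(b) If $|u-u'|\le|B_u^\top p-B_{u'}^\top p'|+b$ almost everywhere, with $b\in L^2$, then*
$$\|e\|_\infty+\|u-u'\|\le C\big(\min\{e(0),e(T)\}+\|b\|\big).$$

*Proof.* Both costates are bounded by $C$. Hence $|B_u^\top p-B_{u'}^\top p'|\le Ce$, and (3) gives
$$|\dot e|\le C(1+|u|)e+C|u-u'|\quad\text{almost everywhere}.\tag{6}$$
Thus $e(t)\le C|q-q'|+C\int_0^t|u-u'|$, with $C$ independent of $\omega$. By Young's convolution inequality, the function $t\mapsto\int_0^t|u-u'|$ has $\omega$-norm at most $\|u-u'\|_\omega/\omega$. Clipping is pointwise nonexpansive, so a large $\omega$ gives (a).

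For (b), substitute $|u-u'|\le Ce+b$ into (6) and apply Grönwall's inequality from either endpoint. ∎

We set $\rho_0=1+e^{\omega T}U\sqrt T$. Let $E_\ell$ be a $c\rho_\ell$-net inside the ball of radius $\min\{P,C_1\rho_\ell\}$ about zero. We choose $c$ so that, for $u\in\mathcal U$,
$$|\eta-\eta'|\le c\rho_\ell\quad\Longrightarrow\quad\|G_\eta(u)-G_{\eta'}(u)\|_\omega\le\rho_\ell/100.$$
By the usual volume bound, we can take $|E_\ell|\le C^d$.

### B.2 Analysis of the local model

All data are collected through two primitives.

**PATH$(u,\varepsilon)$**, for $\|u\|_\infty\le U+1$ and $\varepsilon\le1$. Play $u$ for $n=\lceil\Gamma\varepsilon^{-2}\rceil$ episodes, measuring at independent uniform times $t_i$. On a grid of mesh at most $c\varepsilon$, set
$$\hat x(t)=x_0+\frac Tn\sum_{i=1}^n\dot y_i\,\mathbf 1\{t_i\le t\},$$
and interpolate linearly. At grid points this estimate is unbiased, and its summands have $C$-sub-Gaussian coordinates. Also, $x_u$ is $C$-Lipschitz in time. A union bound gives $\|\hat x-x_u\|_\infty\le\varepsilon$ with probability at least $1-N^{-2}$.

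**GAIN$(u,\zeta)$**, for $u\in\mathcal U$ and $\zeta\le1$. Take a time grid of mesh at most $c\zeta$. For each grid time $t$ and each $i\le m$, play $u\pm e_i\mathbf 1_I$ and measure at $t$. Here $I$ consists of the times within $c\zeta^2/m$ of $t$, so the perturbation has norm at most $\zeta$.

By Lemma 4(a), half the difference of the two mean readings equals $B_u(t)e_i$ up to an error $Cc\zeta^2/m$. Average $\lceil\Gamma\zeta^{-2}\rceil$ repetitions and interpolate linearly. Since $B_u$ is $C$-Lipschitz in time, $\Gamma\zeta^{-3}$ episodes give $\|\hat B-B_u\|_\infty\le\zeta$ with probability at least $1-N^{-2}$. This primitive is unnecessary if $B$ is known.

These guarantees concern calls that finish within the $N$ episodes. Such calls have accuracy parameter at least $1/N$, so the union bounds cost only logarithmic factors. Let $\mathcal E$ be the event that all finished calls are accurate. For every task, $\Pr(\mathcal E^c)\le1/N$.

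Step 4 of Algorithm 1 substitutes a PATH estimate into $J$, at a cost of $\Gamma\rho_\ell^{-4}$ episodes per child.

**LINEARIZE$(u,\varepsilon)$.** Set $\zeta=\varepsilon/\Gamma_0$, where $\Gamma_0\ge\rho_0$ is a sufficiently large factor of type $\Gamma$. First compute $\hat x=$ PATH$(u,\zeta^2)$ and then $\hat B=$ GAIN$(u,\zeta)$.

For a probe $v$ with $\|v\|\le1$ and $\|\zeta v\|_\infty\le1$, the *measured response* is
$$\hat\xi=\big(\mathrm{PATH}(u+\zeta v,\zeta^2)-\hat x\big)/\zeta.$$
We drop the subscript $u$ from $\Phi$ and $\Psi$. By Lemma 4 and the boundedness of $u$, there is a constant $\kappa\ge1$ such that, on $\mathcal E$ and for all $s,t$,
$$\|\hat\xi-\xi_v\|_\infty\le\kappa\zeta,\qquad|\hat B(t)|,\ |\Phi(s,t)|\le\kappa,\qquad|\Phi(s,t)-I|\le\kappa|s-t|.$$
For a large constant $C_2$, set
$$\bar k=\lceil C_2d\log N\rceil,\qquad\beta=\frac1{16\sqrt d},\qquad\tau=\frac\beta{2\kappa},\qquad\mu=\frac{4\kappa^2\sqrt{\bar k}\,\zeta}{\beta}.$$

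Starting from $s_0=0$, repeat the following steps for $k=1,2,\dots$ until $s_k=T$.

1. Set $F_k(t)=[\mu I,\hat\xi_1(t),\dots,\hat\xi_{k-1}(t)]$ and $c_k(t)=F_k(t)^+\hat B(t)$, where $^+$ is the pseudoinverse. Thus $F_kc_k=\hat B$ and $|F_k^+|\le1/\mu$.
2. Let $s_k$ be the first time $s$ at which $\int_{s_{k-1}}^s|c_k|_F^2=d$, or $s=s_{k-1}+\tau$, or $s=T$. Here $|\cdot|_F$ is the Frobenius norm. Call the window $I_k=(s_{k-1},s_k]$ *full* if the integral reached $d$.
3. If the window is full, define on $L^2(I_k)$ the operator
$$M_kv=F_k(s_k)^+F_k(s_k)\int_{I_k}c_k(t)v(t)\,dt.$$
Let $v_k$ be a top unit right singular vector, extended by zero, and let $\hat\xi_k$ be its measured response. If the window is not full, set $v_k=0$ and $\hat\xi_k=0$.

Set $\hat\Psi(s,t)=F_k(s)c_k(t)$ for $t\in I_k$ and $s\ge t$. The output $\hat G_\eta(u)$ is (1) with $\hat\Psi$ and $\hat x$ in place of $\Psi_u$ and $x_u$.

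Outside $\mathcal E$, the algorithm might need more than $\bar k$ windows, request a control with $\|u\|_\infty>U+1$, or empty its list. In any of these cases it plays zero from then on. By (4), every episode therefore has regret at most $C$, and $\mathcal E^c$ contributes at most $C$ to the expected regret.

**Lemma 6.** *Let $u\in\mathcal U$ and $0<\varepsilon\le\rho_0$. On $\mathcal E$, LINEARIZE$(u,\varepsilon)$ uses at most $\Gamma\varepsilon^{-4}$ episodes. Each of them plays some $u+v$ with $\|v\|\le\varepsilon$ and $\|v\|_\infty\le1$. If the routine finishes, then*
$$\|\hat G_\eta(u)-G_\eta(u)\|_\omega\le\varepsilon\qquad\text{for all }|\eta|\le P.$$

*Proof.* If $\zeta<1/N$, the first PATH call does not finish and the claims are immediate. Assume $\zeta\ge1/N$. We argue by induction over the windows $k\le\bar k$, supposing that all earlier probes satisfied $\|\zeta v_j\|_\infty\le1$.

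*Transporting earlier responses.* Let $s_{k-1}\le t\le s$. The earlier probes vanish after $s_{k-1}$, so $\Phi(s,t)\xi_{v_j}(t)=\xi_{v_j}(s)$ for $j<k$. Hence the matrix $E(s,t)=\Phi(s,t)F_k(t)-F_k(s)$ satisfies
$$|E(s,t)|\le\mu\kappa(s-t)+2\kappa^2\sqrt{\bar k}\,\zeta=\mu\big(\kappa(s-t)+\beta/2\big).\tag{7}$$
Since $F_k(t)c_k(t)=\hat B(t)$, we also have
$$|\Psi(s,t)-F_k(s)c_k(t)|\le\kappa\zeta+|E(s,t)|\,|c_k(t)|.\tag{8}$$

*A full window yields a new direction.* Suppose $I_k$ is full, and write $F=F_k(s_k)$. For $t\in I_k$, inequality (7) gives $|E|\le\beta\mu$, where $E=E(s_k,t)$.

Each column $y$ of $c_k(t)$ lies in the row space of $F_k(t)$. As $\Phi$ is invertible, this is also the row space of $F+E$. So $y=F^\top z+E^\top z$ for some $z$, and $|E^\top z|\le\beta\mu|z|\le\beta|F^\top z|$. Since $F^+F$ is the orthogonal projection onto the row space of $F$,
$$|F^+Fy|\ge\frac{1-\beta}{1+\beta}|y|\ge\frac{|y|}2.$$
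Thus $M_k$ has squared Hilbert–Schmidt norm at least $d/4$. Its rank is at most $d$, so $|M_kv_k|\ge1/2$.

The singular vector equation now gives $|v_k(t)|\le2|c_k(t)|\le2\kappa/\mu\le1/\zeta$, which continues the induction. By (8) and Cauchy–Schwarz,
$$|F^+\xi_{v_k}(s_k)|\ge\frac12-\frac{\kappa\zeta\sqrt\tau}\mu-\beta\sqrt d\ge\frac14.\tag{9}$$

*Counting windows.* Put
$$b_j=\Phi(0,s_j)\xi_{v_j}(s_j),\qquad W_k=\mu^2I+\sum_{j<k}b_jb_j^\top,\qquad\tilde F=\Phi(s_k,0)[\mu I,b_1,\dots,b_{k-1}].$$
The last $k-1$ columns of $\tilde F$ are the true responses at time $s_k$, so $|\tilde F-F|\le(\kappa+2)\mu$. Together with $|F^\top z|\ge\mu|z|$, this gives $\tilde F\tilde F^\top\preceq16\kappa^2FF^\top$. For a full window, (9) then implies
$$b_k^\top W_k^{-1}b_k=\xi_{v_k}(s_k)^\top(\tilde F\tilde F^\top)^{-1}\xi_{v_k}(s_k)\ge\frac1{256\kappa^2}.$$
Each full window therefore multiplies $\det W_k$ by at least $1+c$.

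Since $|b_j|\le C$ and $\mu^2\ge\bar k\zeta^2$, the number of full windows among the first $\bar k$ is at most
$$Cd\log(1+C\bar k/\mu^2)\le Cd\log(1+CN^2),$$
with $C$ independent of $C_2$. At most $T/\tau+1\le C\sqrt d$ windows are not full. For large $C_2$, the sweep thus ends within $\bar k$ windows. The episode bound follows.

*Accuracy.* We have $\sum_k\int_{I_k}|c_k|^2\le\bar kd$. By (7) and (8),
$$\sup_s\Big(\int_0^s|\hat\Psi(s,t)-\Psi(s,t)|^2dt\Big)^{1/2}\le C\zeta+C\mu\sqrt{\bar kd}\le\Gamma\zeta.$$
The gradients of $r$ and $h$ are bounded and Lipschitz, and $\|\hat x-x_u\|_\infty\le\zeta^2$. Minkowski's inequality in (1) therefore gives $\|\hat G_\eta(u)-G_\eta(u)\|_\omega\le\Gamma\zeta$. This factor $\Gamma$ does not depend on $\Gamma_0$, and we choose $\Gamma_0$ to exceed it. ∎

### B.3 Analysis of the search

**Lemma 7.** *On $\mathcal E$, every list $\mathcal A_\ell$ that is constructed has the following properties.*

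*(a) Some $u\in\mathcal A_\ell$ has $\|u-u^*\|_\omega\le\rho_\ell$.*

*(b) Every $u\in\mathcal A_\ell$ has $\Delta(u)\le(2H+4)\rho_\ell^2$.*

*(c) If $\ell\ge1$, every $u\in\mathcal A_\ell$ has a label $q\in\mathbb R^d$ with*
$$|q|\le Q,\qquad|q-p_u(0)|\le C\rho_\ell,\qquad\|u-\mathcal T(u,q)\|_\omega\le\rho_\ell/10.$$

*Moreover, level $\ell$ uses at most $C^d\Gamma|\mathcal A_\ell|\rho_\ell^{-4}$ episodes, each with regret at most $C\rho_\ell^2$.*

*Proof.* At level $0$, (a) and (b) follow from the choice of $\rho_0$ and from (4). Assume that they hold at level $\ell$, and write $\rho=\rho_\ell$.

Take $u$ as in (a). By (5) and Lemma 5(a), $\operatorname{clip}G_{\eta^*(u)}(u)$ is within $\rho/100$ of $u^*$. Rounding $\eta^*(u)$ to $E_\ell$ and estimating $G_\eta$ each add at most $\rho/100$. The resulting child passes step 2.

After thinning, some remaining child is within $3\rho/100+\rho/4\le\rho_{\ell+1}$ of $u^*$. By (4), its gap is at most $H\rho_{\ell+1}^2$, so it survives step 5. Comparing estimates with this child shows that every survivor has gap at most $(2H+4)\rho_{\ell+1}^2$. This proves (a) and (b).

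For (c), give a kept child $u'=\operatorname{clip}\hat G_\eta(u)$ of any parent $u$ the label $q=p_u(0)+\Phi_u(T,0)^\top\eta$. The first two bounds follow from $|\eta|\le\min\{P,C_1\rho\}$ and $\|u'-u\|\le2\rho$. By Lemmas 5(a) and 6,
$$\|u'-\mathcal T(u',q)\|_\omega\le\|u'-\mathcal T(u,q)\|_\omega+\tfrac1{100}\|u-u'\|_\omega\le\tfrac{3\rho}{100}\le\tfrac{\rho_{\ell+1}}{10}.$$

Finally, level $\ell$ has at most $C^d|\mathcal A_\ell|$ children, which gives the episode count. Every control played lies in $\mathcal V$ and within $L^2$ distance $2\rho$ of $\mathcal A_\ell$. Its regret is therefore bounded by (b) and (4). ∎

### B.4 Regret for random tasks

Let $w$ be the random part of the task, and put $g(u)=\nabla_wJ(u;w)$. Thus $g(u)=x_u(T)$ in case (G), and $g(u)=p_u(0)$ in case (S). For all $u\in\mathcal V$ and $w\in\mathbb R^d$, these gradients lie in one fixed ball of radius $C$ and are $H$-Lipschitz in $w$.

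Define $V(w)=\sup_{u\in\mathcal V}J(u;w)$ on $\mathbb R^d$. On the support of $w$, this is the optimal value. If $u\in\mathcal V$ has gap at most $\epsilon$ for the task $w$, then for every $w'$,
$$V(w')\ge V(w)-\epsilon+g(u)^\top(w'-w)-\tfrac H2|w'-w|^2.\tag{10}$$

**Lemma 8.** *For each $\ell$ there is a function $Z_\ell(w)\ge0$ with $\mathbb EZ_\ell\le C^d$ such that $|\mathcal A_\ell|\le Z_\ell(w)$ on $\mathcal E$.*

*Proof.* Take $Z_0=1$. Let $\ell\ge1$ and $\rho=\rho_\ell$, and write $\mathbb B_\rho$ for a Euclidean ball of radius $\rho$.

*Few list members have nearby gradients.* Let $u\ne u'$ in $\mathcal A_\ell$ have labels $q,q'$. Lemmas 5(a) and 7(c) give
$$\tfrac{99}{100}\|u-u'\|_\omega\le\rho/5+\Lambda|q-q'|.$$
Since $\|u-u'\|_\omega\ge\rho/2$, the labels are $\rho/(4\Lambda)$-separated.

We also have
$$|q-q'|\le C\big(\rho+|g(u)-g(u')|\big).\tag{11}$$
In case (S), this is immediate from Lemma 7(c). In case (G), apply Lemma 5(b) with $b=|u-\mathcal T(u,q)|+|u'-\mathcal T(u',q')|$, which has $\|b\|\le\rho/5$. The costate started at $q$ ends within $C\rho$ of $p_u(T)$, and likewise for $q'$. Hence $e(T)\le C(\rho+|x_u(T)-x_{u'}(T)|)$, while $e(0)=|q-q'|$. This proves (11).

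By (11) and a packing bound for the labels, each point of $\mathbb R^d$ is within $\rho$ of $g(u)$ for at most $C^d$ members $u$. Let $S$ be the union of the balls of radius $\rho$ about these gradients. Then
$$|\mathcal A_\ell|\le C^d\operatorname{vol}(S)/\operatorname{vol}(\mathbb B_\rho).\tag{12}$$

*The set $S$ is small on average.* The function $W(w)=V(w)+\frac{H+1}2|w|^2$ is $1$-strongly convex. Therefore $\bar w(y)=\arg\min_{w'}\{W(w')-y^\top w'\}$ is well defined and continuous. It does not depend on the realized task.

Let $y\in S+(H+1)w$ and $D=|\bar w(y)-w|$. By (10) and Lemma 7(b),
$$0\ge W(\bar w(y))-W(w)-y^\top(\bar w(y)-w)\ge-(2H+4)\rho^2-\rho D+\tfrac12D^2.$$
So $D\le C_3\rho$ for a constant $C_3$. All such $y$ also lie in one fixed ball $Y$ of radius $C$. Consequently,
$$\operatorname{vol}(S)\le\operatorname{vol}\{y\in Y:|\bar w(y)-w|\le C_3\rho\}.$$
Define $Z_\ell(w)$ by substituting this bound into (12). For a fixed $y$, the event $|\bar w(y)-w|\le C_3\rho$ has probability at most $(C_3\rho/\varrho)^d$. By Fubini's theorem,
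$$\mathbb EZ_\ell\le C^d\,\frac{\operatorname{vol}(Y)}{\operatorname{vol}(\mathbb B_\rho)}\Big(\frac{C_3\rho}\varrho\Big)^d\le C^d.\qquad∎$$

**Proof of Theorem 1.** Let $\ell^*$ be the first level with $\rho_{\ell^*}\le N^{-1/4}$. On $\mathcal E$, Lemmas 7 and 8 give
$$R_N\le C^d\Gamma\sum_{\ell<\ell^*}Z_\ell(w)\rho_\ell^{-2}+CN\rho_{\ell^*}^2.$$
The geometric sum $\sum_{\ell<\ell^*}\rho_\ell^{-2}$ is at most $2\sqrt N$. Take expectations and add the contribution $C$ of $\mathcal E^c$. ∎

### B.5 Smoother systems

**Proof of Theorem 2.**

*Near-optimal controls are close to $u^*$.* Fix $\epsilon\in(0,1]$, and let $u\in\mathcal V$ have gap at most $\epsilon$. We have $u=B_u^\top p_u-\nabla_uJ(u)$. Apply Lemma 5(b) to $u$ and $u^*$, with their own costates and with $b=|\nabla_uJ(u)|$. By (4),
$$\|u-u^*\|\le C\big(\sqrt\epsilon+|g(u)-g(u^*)|\big).$$

Put $t=\sqrt\epsilon$. Apply (10) to $u$ and $u^*$ at the points $w\pm te_i$, with opposite signs, and add the two inequalities. This gives
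$$t\,|g_i(u)-g_i(u^*)|\le X_i(w):=V(w+te_i)-2V(w)+V(w-te_i)+(H+2)t^2.$$
In particular, $X_i\ge0$.

Up to a linear function, $V$ is $C$-Lipschitz. The integral of its second difference along any segment parallel to $e_i$ telescopes to two integrals over intervals of length $t$, and so is at most $Ct^2$. The ratio of the ball's central cross-section to its volume is at most $d/(2\varrho)$. Hence $\mathbb EX_i\le Cdt^2$.

Apply Markov's inequality to $\sum_iX_i$. With probability at least $1-\delta/2$,
$$u\in\mathcal V,\ \Delta(u)\le\epsilon\quad\Longrightarrow\quad\|u-u^*\|\le D_0:=M\sqrt\epsilon,\qquad M=Cd^2/\delta\ge1.\tag{13}$$

*Local strong concavity.* For $\nu=2+\alpha$, differentiating the state equation twice and using (2) gives the second variation
$$\begin{aligned}\nabla^2J(u)[v,v]={}&-\|v\|^2+\nabla^2h[\xi_v(T),\xi_v(T)]\\&+\int_0^T\Big(\nabla^2r[\xi_v,\xi_v]+p_u^\top\partial_x^2f^*[\xi_v,\xi_v]+2p_u^\top DB[\xi_v]v\Big)dt.\end{aligned}$$
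By Assumption 1 and Lemma 4(a), $\nabla^2J$ is $\alpha$-Hölder on $\mathcal V$ in operator norm, with some constant $C_4$.

Choose $\epsilon=cM^{-2-4/\alpha}$ so that $D_0\le1/2$ and $C_4(3D_0)^\alpha\le\lambda:=1/(4M^2)$. For a unit vector $v$, (13) gives $\Delta(u^*+2D_0v)>\epsilon$. By Taylor's theorem, $\nabla^2J[v,v]\le-\epsilon/(2D_0^2)=-2\lambda$ at some point of the segment from $u^*$ to $u^*+2D_0v$. Hölder continuity then yields
$$-HI\preceq\nabla^2J(u)\preceq-\lambda I\qquad\text{whenever }\|u-u^*\|\le D_0.\tag{14}$$

*The first phase.* Run COSTAR until it has constructed the first list $\mathcal A_\ell$ with $(2H+4)\rho_\ell^2\le\epsilon$. On $\mathcal E$, the regret so far is at most $C^d\Gamma\sum_{j<\ell}Z_j(w)\rho_j^{-2}$. By Markov's inequality, outside a further set of tasks of probability $\delta/2$, this is at most
$$C^d\Gamma/(\delta\epsilon)\le C^d\Gamma\delta^{-3-4/\alpha}.$$

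*The second phase.* Pick any $u^{(0)}\in\mathcal A_\ell$. By Lemma 7(b) and (13), it lies within $D_0$ of $u^*$. Set $D_j=(1-\lambda/(2H))^jD_0$ and iterate
$$u^{(j+1)}=\operatorname{clip}\Big(u^{(j)}+\tfrac1H\big(\hat G_0(u^{(j)})-u^{(j)}\big)\Big),$$
where $\hat G_0$ comes from LINEARIZE$(u^{(j)},\lambda D_j/2)$. By (14), Lemma 6 and induction,
$$\|u^{(j+1)}-u^*\|\le(1-\lambda/H)D_j+\lambda D_j/(2H)=D_{j+1}.$$

Step $j$ uses at most $\Gamma(\lambda D_j)^{-4}$ episodes, each with regret at most $CD_j^2$. For any $D>0$, separate the steps with $D_j\ge D$ from the rest. The regret of this phase is then at most
$$\Gamma\lambda^{-5}D^{-2}+CND^2.$$
With $D^2=\lambda^{-5/2}N^{-1/2}$, this is at most $\Gamma\delta^{-5}\sqrt N$. Adding the first phase and the contribution of $\mathcal E^c$ completes the proof. ∎

### B.6 Lower bounds

**Proof of Theorem 3.**

*The systems.* Write $x=(y,s,z)\in\mathbb R^m\times\mathbb R\times\mathbb R$. Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[1/2,1]$ with $\int\chi=1/4$. Take
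$$\dot y=u,\qquad\dot s=1,\qquad\dot z=\chi(s)\psi(y/s),\qquad r=0,\qquad h=2z.$$
Only $\psi:\mathbb R^m\to[0,\epsilon]$ is unknown, where $\epsilon\le1$. Up to a term independent of $u$ and $\psi$,
$$J(u)=-\tfrac12\|u-\theta_y\|^2+(2+\theta_z)S_\psi(u),\qquad S_\psi(u)=\int_0^1\chi(t)\psi(y(t)/t)\,dt\le\frac\epsilon4.\tag{15}$$

Let $D=\sqrt\epsilon/4$ and $b=\epsilon^{1/\nu}/512$. Take a maximal $D$-separated set of *sites* in the unit ball of $\mathbb R^m$. Shift each site by an independent vector, uniform in the ball of radius $D/4$, to obtain a *center* $o$. Let $\psi$ be the sum of the bumps $\epsilon\varphi(|\cdot-o|^2/b^2)$. Here $\varphi$ is a fixed smooth function with values in $[0,1]$ that equals $1$ at zero and vanishes on $[1,\infty)$.

The bumps lie in disjoint open balls of radius $D/2$ about the sites, and all lie in the ball of radius $2$. The first two derivatives of the drift are at most absolute multiples of $b^{\nu-1}$ and $b^{\nu-2}$. Hence Assumption 1 holds with an absolute $L$. For every point $v\in\mathbb R^m$,
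$$\mathbb E\psi(v)\le\pi_0\epsilon,\qquad\pi_0=(4b/D)^m=32^{-m}\epsilon^k\le1/32,$$
where $k=m(1/\nu-1/2)$.

If $|\theta|\le1$, some center $o$ lies within $5D/4$ of $\theta_y$. The constant control $o$ has $S_\psi=\epsilon/4$ and a quadratic penalty of at most $\epsilon/16$. Since $2+\theta_z\ge1$, every control satisfies
$$\Delta(u)\ge3\epsilon/16-S_\psi(u).\tag{16}$$

*Parts (a) and (b).* Fix $\theta$, and let $\mathbb P_\psi$ be the law of the history under $\psi$. For a given control and measurement time, only the readings of $z$ and $\dot z$ depend on $\psi$. Averaged over $\psi$, the square of each of their means is at most $\pi_0\epsilon^2$. The chain rule for relative entropy gives
$$\mathbb E\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\psi)\le N\pi_0\epsilon^2.$$
Under $\mathbb P_0$ the controls are independent of $\psi$, so $S_\psi(u_n)$ has mean at most $\pi_0\epsilon$. If $N\pi_0\epsilon^2\le1/512$, Pinsker's inequality shows that under $\mathbb P_\psi$,
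$$\mathbb ES_\psi(u_n)\le\pi_0\epsilon+\epsilon\sqrt{N\pi_0\epsilon^2/2}\le\epsilon/16.\tag{17}$$
By (16), the regret averaged over $\psi$ is at least $N\epsilon/8$.

The law of $\psi$ does not depend on $\theta$. Some fixed $\psi$ therefore satisfies the same bound after averaging over $\theta$. The choice
$$\epsilon=\min\Big\{1,\Big(\frac{32^m}{512N}\Big)^{1/(2+k)}\Big\}$$
proves (a) and (b).

*Part (c).* Add to $h$ the function equal to $|y|^2/2$ for $|y|\le1$ and to $|y|-1/2$ otherwise. At $\theta=0$, Jensen's inequality gives $J(u)\le2S_\psi(u)$, with equality for constant controls in the unit ball.

Let $\psi$ be a single bump whose center is uniform in that ball. Then (16) still holds, and we may take $\pi_0=b^m\le32^{-m}\epsilon^{m/2}$. The argument for (17) applies with $\epsilon=(512N)^{-2/(d+2)}$.

*Part (d).* Return to the first construction, with $\nu=2$. Given $\theta$, split $\psi=\psi_{\rm near}+\psi_{\rm far}$ according to whether a bump's site is within $5\sqrt\epsilon$ of $\theta_y$. By Cauchy–Schwarz, for $t\in[1/2,1]$,
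$$\tfrac12\|u-\theta_y\|^2\ge\tfrac14|y(t)/t-\theta_y|^2.\tag{18}$$
A control that collects reward from a far bump thus pays at least $4\epsilon$, and has negative return in (15). It follows that every control has return at most $(2+\theta_z)S_{\psi_{\rm near}}(u)$. So (16) holds with $S_{\psi_{\rm near}}$ in place of $S_\psi$.

Let $N'$ count the episodes in which $|y(t)/t|\le2$ for some $t\in[1/2,1]$. Only these episodes carry information about $\psi$. We always have $N'\le N$. For a primary goal in the unit ball around $6e_1$, (18) shows that each such episode costs regret at least $9/4-3/4>1$. Thus $\mathbb EN'\le X$, where $X=N$ for the first claim and $X=\bar R$ for the second.

Under $\mathbb P_\psi$, the history is independent of $\theta$. For a fixed point $v$, the event $\psi_{\rm near}(v)\ne0$ requires $|\theta_y-v|\le6\sqrt\epsilon$. The density of $\theta_y$ is at most $d/2$ times the uniform density on the unit ball of $\mathbb R^m$. The event therefore has probability at most $\frac d2(6\sqrt\epsilon)^m\le(12\sqrt\epsilon)^m$. Averaging the chain rule over $\theta$ and $\psi$ gives
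$$\mathbb E\,\mathrm{KL}(\mathbb P_\psi\,\|\,\mathbb P_{\psi_{\rm far}})\le X\epsilon^2(12\sqrt\epsilon)^m\le\frac1{512}\qquad\text{for }\ \epsilon=\frac{(1+X)^{-2/(d+2)}}{144}.$$

Under $\mathbb P_{\psi_{\rm far}}$ and given $\theta$, the output $\hat u$ is independent of the near shifts. Hence $S_{\psi_{\rm near}}(\hat u)$ has mean at most $\pi_0\epsilon$ under this law. As in (17), its mean under $\mathbb P_\psi$ is at most $\epsilon/16$. Therefore $\mathbb E\Delta(\hat u)\ge\epsilon/8$ on average over $\psi$, and hence for some fixed system. ∎
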